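# The Breakdown Point of Robust Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Introduced by Schwank, McCormack and Drton (2025), robust score matching aggregates the terms of a quadratic loss by a geometric median of means, which keeps the loss convex. The resulting estimator inverts the aggregated matrix. We determine how much contamination this inversion can bear. For Gaussian graphical models with effective dimension $\nu$ and blocks of size $b$, the breakdown point is asymptotically $\min\{\sqrt{b/\nu},1/(2b)\}$, so no number of blocks achieves more than $(2\nu)^{-1/3}$. The same order holds in the square root graphical model. If the contaminated rows have random positions, the best threshold in the Gaussian model is $\log 4\cdot\log\log\nu/\log\nu$. Changing the norm that defines the median can remove the dependence on the dimension, but only up to a sharp barrier of $\sqrt2-1$. A smoothed median attains $1/2$ and retains convexity.

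## 1 Introduction

A robust estimate of a matrix does not always have a robust inverse. The distinction matters for score matching (Hyvärinen, 2005), which fits an exponential family without its normalizing constant by minimizing
$$\tfrac12\theta^\top\Gamma\theta-g^\top\theta ,$$
where the positive semidefinite matrix $\Gamma$ and the vector $g$ are sample means.

Schwank et al. (2025) replace both means by a geometric median of means (GMoM) with $K$ blocks. They select the geometric median because it is a convex combination of its arguments, is cheap to compute, and has a high breakdown point. Indeed, about $K/2$ observations must be corrupted to send the GMoM to infinity, which is half of the sample when $K=n$. Their estimator, however, is $\hat\Gamma_K^{-1}\hat g_K$, and it also fails when $\hat\Gamma_K$ becomes singular. We ask what its breakdown point is.

The answer tends to zero with the dimension, for every choice of $K$. Clean blocks act on the median through unit vectors. In high dimensions these vectors are nearly orthogonal, so their sum is short, and a small group of identical blocks can hold the median in place. For a location parameter this does little harm. For score matching it causes breakdown, because the mean of a small block is a singular matrix.

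Our main result is a sharp formula for the breakdown point. The more delicate half is the lower bound, which must exclude attacks that combine single outlying rows with fully corrupted blocks. We then find the best breakdown point that any inner product norm can give, and show how smoothing overcomes that limit.

The closest earlier results concern affine equivariant M-estimators of scatter in $\mathbb R^m$. Maronna (1976) and Tyler (1986) showed that their breakdown point is the minimum of an outlier term and an inlier term, and is at most $1/(m+1)$. Two attacks used below, placing observations at the center and duplicating an observation, appear in Tyler's analysis. The GMoM is not of this type, and its thresholds are different. For Gaussian data and $K=n$, it is the median covariation matrix with known center (Kraus and Panaretos, 2012; Cardot and Godichon-Baggioni, 2017), which is also used to compute Mahalanobis distances (Guillot et al., 2026). The 50% breakdown point quoted for that matrix refers to divergence. The bounds of Minsker (2015) and Minsker and Strawn (2024) control the distance of the GMoM from the mean. To our knowledge, neither line of work determines when the median becomes singular.

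Section 2 sets up the problem. Section 3 finds the breakdown thresholds and discusses the choice of $K$, and Section 4 treats other medians. All proofs are deferred to the appendix.

**Notation:** We write $|x|$ for the Euclidean norm of a vector and $\#I$ for the size of a set. Unless stated otherwise, $\|A\|$ and $\langle A,B\rangle$ are the Frobenius norm and inner product. The operator norm is $\|A\|_{\rm op}$, and $\preceq$ is the Loewner order. We set $u(A)=A/\|A\|$ and $u(0)=0$. "With high probability" means with probability tending to one.

## 2 Preliminaries

### 2.1 Robust score matching

Consider an exponential family on $\mathcal X\subseteq\mathbb R^m$ with sufficient statistic $\mathbf t$. Given weight functions $h_j\ge0$, an observation $x$ contributes the matrix
$$\Gamma(x)=\sum_{j=1}^m h_j(x)\,\partial_j\mathbf t(x)\,\partial_j\mathbf t(x)^\top\succeq0$$
to the loss (Yu et al., 2019). Split the rows $x_1,\dots,x_n$ into $K$ consecutive blocks of size $b=n/K$, and let $A_k$ be the mean of $\Gamma(x_i)$ over block $k$. The GMoM is
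$$\hat\Gamma_K\in\operatorname*{argmin}_M\sum_{k=1}^K\|A_k-M\| .\tag{1}$$
It lies in the convex hull of the $A_k$. The robust loss uses $\hat\Gamma_{K;\beta}=\hat\Gamma_K+\beta\operatorname{diag}(\hat\Gamma_K)$, where $\beta\ge0$ is a diagonal multiplier. As in Schwank et al. (2025, Sect. 4), interaction parameters are treated as a full square matrix.

**Example 2.1 (Gaussian graphical model).** Here $\Gamma(x)=I_m\otimes xx^\top$ and $g$ is constant. The Kronecker factor has no effect on (1), so we identify $\Gamma(x)$ with $xx^\top$. The unpenalized estimator of the precision matrix is $\hat\Theta=\hat\Gamma_{K;\beta}^{-1}$.

**Example 2.2 (Square root graphical model).** Let $\mathcal X=[0,\infty)^m$ and $y=\sqrt x$ componentwise. The density of $x$ is proportional to $\exp(-y^\top Qy+2\omega^\top y)$ (Inouye et al., 2016). We use the weights $h_j(x)=x_j^{3/2}$ from the simulations of Schwank et al. Up to fixed sign changes of the coordinates, $\Gamma(x)$ is then block diagonal:
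$$\Gamma(x)=\bigoplus_{j=1}^m y_j\,\tilde y\tilde y^\top,\qquad \tilde y=(y,1).$$

### 2.2 Breakdown of a matrix median

We use the standard notion of breakdown for positive definite matrices (Lopuhaä and Rousseeuw, 1991).

**Definition 2.3.** Let $C$ be a set of rows. Collect all matrices $\hat\Gamma_{K;\beta}$ that arise when the rows in $C$ are replaced by arbitrary points of $\mathcal X$, allowing any minimizer in (1). We say that $C$ *causes breakdown* if this collection is not contained in a compact set of positive definite matrices. The *breakdown point* $\varepsilon^*$ is the smallest value of $\#C/n$ among such sets.

Breakdown is an *explosion* if the collection is unbounded, and an *implosion* otherwise. In Example 2.1, $\varepsilon^*$ is exactly the breakdown point of $\hat\Theta$. We call a block *touched* if it meets $C$.

The following condition excludes degenerate samples.

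**(P)** For every set $I$ of more than $n/2$ rows, the matrix $G=\sum_{i\in I}\Gamma(x_i)$ is such that $G+\beta\operatorname{diag}(G)$ is positive definite.

It holds almost surely in Example 2.1 if $\beta>0$ or $n\ge2m$, and in Example 2.2 if $n\ge 2(m+1)$.

## 3 Breakdown under contamination

### 3.1 Adversarial contamination

Our sharp results concern the following setting.

**(G)** The rows are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is positive definite and $\|\Sigma\|_{\rm op}\le\kappa\operatorname{tr}(\Sigma)/m$ for a constant $\kappa$. Both $m$ and $n$ tend to infinity, and $\beta>0$ or $n\ge2m$.

Define the *effective dimension* $\nu$ by
$$\frac1\nu=\frac{\operatorname{tr}(\Sigma^2)}{(\operatorname{tr}\Sigma)^2}+\frac1n .$$
It is at most $\min\{m,n\}$ and of the same order. If $\Sigma=I_m$ and $n/m\to\infty$, then $\nu\sim m$.

**Theorem 3.1.** *Assume (G). If $b=o(\nu)$, then*
$$\varepsilon^*=(1+o_P(1))\min\Big\{\sqrt{\frac b\nu},\ \frac1{2b}\Big\}.\tag{2}$$
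*For every sequence of block sizes, $\varepsilon^*\le(1+o_P(1))(2\nu)^{-1/3}$, with equality if $b\sim(\nu/4)^{1/3}$.*

The second term in (2) is the familiar explosion threshold. The first is attained by replacing whole blocks with zeros, which gives $\hat\Gamma_K=0$. Neither the diagonal multiplier nor an $\ell_1$-penalty helps, since the penalized loss becomes $-\operatorname{tr}\Theta+\lambda\|\Theta\|_1$. This is unbounded below for $\lambda<1$, while for $\lambda\ge1$ the zero matrix is a minimizer for all data. Exact zeros are not essential: by Lemma A.1, rows of norm at most $t$ give $\|\hat\Gamma_K\|=O(t^2)$ as $t\to0$.

Taking $b=1$ shows that the median covariation matrix with known center has breakdown point $(1+o_P(1))\nu^{-1/2}$. The attack extends to a center estimated by the geometric median. Keep a set $I$ of rows, and move the other $\ell$ rows to the geometric median $\hat c$ of the rows in $I$. The center is then still $\hat c$. By Lemma A.1, the matrix is zero once $\ell>\|\sum_{i\in I}s_is_i^\top\|$, where $s_i$ is the spatial sign of $x_i-\hat c$.

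### 3.2 Random contamination

The attack above uses knowledge of the blocks. In the Tukey–Huber model, where rows are hit at random, fully corrupted blocks are rare. This raises the threshold, but it still tends to zero.

**Theorem 3.2.** *Assume (G) and fix $\delta\in(0,1)$. Let $C$ contain each row with probability $\varepsilon$, independently across rows and independently of the sample. Let $p$ be the probability that $C$ causes breakdown.*

*(i) Suppose that $b=o(\nu^{1/3})$, and set*
$$\varepsilon^\dagger=\min\big\{(b/\nu)^{1/(2b)},\ 1-2^{-1/b}\big\}.$$
*Then $p\to0$ if $\varepsilon\le(1-\delta)\varepsilon^\dagger$, and $p\to1$ if $\varepsilon\ge(1+\delta)\varepsilon^\dagger$.*

*(ii) Let $\bar\varepsilon=\log4\cdot\log\log\nu/\log\nu$. If $\varepsilon\ge(1+\delta)\bar\varepsilon$, then $p\to1$ for every sequence of block sizes. If $\varepsilon\le(1-\delta)\bar\varepsilon$, then $p\to0$ for $b\sim c\log\nu/\log\log\nu$ with any fixed $c\in(\frac12,\frac1{2-2\delta})$.*

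The proof obtains breakdown from point mass contamination, located either at zero or at a point tending to infinity.

### 3.3 The square root graphical model

The origin is special in a centered Gaussian model, so one may ask whether the effect persists for positive data. We assume the following.

**(S)** The rows are i.i.d. from Example 2.2. For a constant $\kappa$, we have $Q\succeq I/\kappa$, and $1/\kappa\le \mathrm E\,y_j\le\kappa$ and $\operatorname{Var}y_j\ge1/\kappa$ for all $j$.

**Theorem 3.3.** *Assume (S), $\beta=0$, $m\to\infty$, $n/m\to\infty$ and $b=o(m)$. There are constants $0<c<c'$, depending only on $\kappa$, such that with high probability*
$$c\,\min\{\sqrt{b/m},1/b\}\le\varepsilon^*\le c'\min\{\sqrt{b/m},1/b\}.$$
*Moreover, let $z$ have entries $z_j=(\mathrm E\,y_j)^2$. Replacing all rows of the first $\lceil c'K\sqrt{b/m}\rceil$ blocks by $z$ gives $\hat\Gamma_K=\Gamma(z)$ with high probability.*

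The harmful rows are those that mean imputation on the square root scale would produce. With $K=n$, a proportion of order $m^{-1/2}$ of such rows makes every diagonal block of $\hat\Gamma_K$ rank one.

### 3.4 Choice of the number of blocks

For a contamination level $\varepsilon$, Schwank et al. recommend $K=4\varepsilon n$. Then $b=1/(4\varepsilon)$, and the minimum in (2) exceeds $\varepsilon$ exactly when $4\varepsilon^3\nu<1$. At any fixed level $\varepsilon$, the rule therefore breaks down in sufficiently high dimension. By Theorem 3.2, the same is true under random contamination.

This does not conflict with their findings. The condition $4\varepsilon^3\nu<1$ holds comfortably for $\varepsilon=0.05$ and $m=100$, the main setting of their simulations. Their proof of positive definiteness treats a median that differs from all block means, and this is the case that the attack avoids.

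## 4 Other medians

### 4.1 Changing the norm

In dimension at least three, only inner product norms guarantee that every three points have a median in their convex hull (Benítez et al., 2002). It is thus natural to seek the best inner product norm in (1). The norm may depend on the true distribution, but it must be fixed before contamination.

**Theorem 4.1.** *Suppose that $\Gamma(\mathcal X)$ is a closed and unbounded set of singular matrices, as in both examples for $m\ge2$. Let $\beta=0$, and let $\|\cdot\|$ be any inner product norm on the symmetric matrices.*

*(i) For every sample and every $K$, we have $\varepsilon^*\le\lceil(\sqrt2-1)n\rceil/n$.*

*(ii) If $K=n$ and (P) holds, then $n\varepsilon^*$ is the smallest $\ell$ for which some set $I$ of $n-\ell$ rows and some $z\in\mathcal X$ satisfy*
$$\Big\|\sum_{i\in I}u\big(\Gamma(x_i)-\Gamma(z)\big)\Big\|\le \ell+\#\{i\in I:\Gamma(x_i)=\Gamma(z)\}.\tag{3}$$

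For $K=n$, the bound in (i) comes from copying one of the clean observations. The constant cannot be improved, as we see by giving extra weight to the trace.

**Theorem 4.2.** *Assume (G) with $\beta=0$ and $K=n$. For fixed $\gamma>0$, use the norm $\|A\|_\gamma^2=\|A\|^2+\gamma(\operatorname{tr}A)^2$ in (1). Then*
$$\varepsilon^*\ \xrightarrow{P}\ \frac{\sqrt\gamma}{\sqrt\gamma+\sqrt{1+2\gamma}} .$$

The limit tends to $\sqrt2-1\approx0.414$ as $\gamma\to\infty$. Already $\gamma=1$ raises the breakdown point from $\nu^{-1/2}$ to about $0.366$.

### 4.2 Smoothing the median

To pass the barrier, we must prevent a block from receiving unbounded weight. Let $\sigma$ be the smallest radius such that a closed ball centered at some $A_k$ contains more than $K/2$ of the block means. Define
$$\tilde\Gamma_K=\operatorname*{argmin}_M\sum_{k=1}^K\sqrt{\sigma^2+\|A_k-M\|^2}.\tag{4}$$
This is a convex combination of the $A_k$. It can be computed by applying Weiszfeld's algorithm to the $2K$ points $(A_k,\pm\sigma)$.

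The ingredients are known. Smoothing is a standard numerical device (Pillutla et al., 2022), the radius $\sigma$ is used by Hsu and Sabato (2016), and bounded weights give high breakdown for the scatter matrices of Raymaekers and Rousseeuw (2019). With this particular scale, one obtains a median-of-means error bound together with a lower bound in the Loewner order.

**Theorem 4.3.** *(i) Let $\mathcal G$ be a set of $(1-\tau)K$ blocks, $\tau<1/2$, whose means lie within distance $\rho>0$ of a matrix $Z$. With $D=4\rho/(1-2\tau)$,*
$$\|\tilde\Gamma_K-Z\|\le D,\qquad \tilde\Gamma_K\succeq\frac{\sigma}{\sigma+\rho+D}\cdot\frac1K\sum_{k\in\mathcal G}A_k .$$

*(ii) If (P) holds and the clean block means are distinct, then the breakdown point with $\tilde\Gamma_K$ in place of $\hat\Gamma_K$ is at least $\lfloor K/2\rfloor/n$.*

*(iii) There are absolute constants $c,c_0>0$ with the following property. Assume (G) and $K=n\ge c_0m$, and fix $\varepsilon<1/2$. With high probability, every replacement of at most $\varepsilon n$ rows gives $\tilde\Gamma_K\succeq c(1-2\varepsilon)\Sigma$.*

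The first inequality in (i) can replace Lemma 2.1 of Minsker (2015) in the usual concentration argument, at the cost of a different constant. Part (ii) gives breakdown point $1/2$ for $K=n$, up to rounding. Part (iii) bounds the estimated precision matrix by a dimension-free multiple of the true one.

## 5 Conclusion and future work

The convex hull property keeps the robust score matching loss convex, but it does not keep it strictly convex. In high-dimensional Gaussian models, the best breakdown point of the GMoM is $(2\nu)^{-1/3}$. The best over all inner product norms is $\sqrt2-1$, and smoothing gives $1/2$.

Several questions remain. Theorem 3.3 identifies only the order of the breakdown point, and we do not know its constant. Assumption (G) excludes covariance matrices with a few dominant eigenvalues, although Theorem 4.1(ii) still applies to them. Finally, Theorem 4.3(iii) is one-sided, and it does not provide support recovery at a fixed contamination level.

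# Appendix

## A Two lemmas on geometric medians

Both lemmas hold for any inner product norm. The first is a perturbed form of the classical optimality condition at a data point (Kuhn, 1973).

**Lemma A.1.** *Suppose that $\|A_k-Z\|\le\rho$ for all $k\in J$, and let $R=\sum_{k\notin J}u(A_k-Z)$. If $\#J>\|R\|$, then every geometric median $M$ satisfies*
$$\|M-Z\|\le \frac{2\rho\,\#J}{\#J-\|R\|}.$$
*If $\rho=0$ and $\#J\ge\|R\|$, then $Z$ is a geometric median.*

*Proof.* For any $M$, the difference $\|A_k-M\|-\|A_k-Z\|$ is at least $\|M-Z\|-2\rho$ if $k\in J$. By convexity, it is at least $-\langle u(A_k-Z),M-Z\rangle$ if $k\notin J$. The sum of these differences is therefore at least $(\#J-\|R\|)\|M-Z\|-2\rho\,\#J$. ∎

Since $\|R\|\le K-\#J$, the median stays bounded when fewer than $K/2$ blocks are touched. If more than $K/2$ blocks are touched, replace one row in each by the same point $z$. These block means stay within a fixed distance of $\Gamma(z)/b$, so the median explodes as $\|\Gamma(z)\|\to\infty$. Hence, whenever $\Gamma$ is unbounded,
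$$\varepsilon^*\le\frac{\lfloor K/2\rfloor+1}{n}\le\frac1{2b}+\frac1n .\tag{5}$$

The second lemma describes an arbitrary implosion. From now on, $A_k$ denotes the clean block mean, and rows outside $C$ are called uncorrupted.

**Lemma A.2.** *Assume (P). Let $C$ touch fewer than $K/2$ blocks and cause breakdown. Then there are a limit $Z\succeq0$ of contaminated medians, a nonempty set $\mathcal A$ of blocks, called anchors, and matrices $u_1,\dots,u_K$ with $\|u_k\|\le1$ and $\sum_ku_k=0$, such that the following hold.*

*(a) For each anchor, $Z$ is a limit of contaminated means of that block. In particular, $\Gamma(x_i)\preceq bZ$ for every uncorrupted row of an anchor.*

*(b) For each untouched $k\notin\mathcal A$, we have $d_k:=\|A_k-Z\|>0$ and $u_k=(A_k-Z)/d_k$.*

*(c) For every $W\succeq0$ with $WZ=0$,*
$$\sum_{k\notin\mathcal A\text{ untouched}}\frac{\operatorname{tr}(WA_k)}{d_k}\le-\sum_{k\in\mathcal A}\operatorname{tr}(Wu_k).$$
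*For the Frobenius norm, the right side is at most $\|W\|\,\#\mathcal A$.*

*Proof.* Explosion is impossible. Hence there is a sequence of contaminated samples, with block means $A_k^{(t)}$ and medians $M^{(t)}\to Z$, such that $Z+\beta\operatorname{diag}(Z)$ is singular. Put $d_k^{(t)}=\|A_k^{(t)}-M^{(t)}\|$. The subgradient condition for (1) provides matrices $u_k^{(t)}$ of norm at most one with
$$\sum_ku_k^{(t)}=0,\qquad A_k^{(t)}-M^{(t)}=d_k^{(t)}u_k^{(t)} .$$
Pass to a subsequence along which $u_k^{(t)}\to u_k$ and $d_k^{(t)}\to d_k\in[0,\infty]$ for all $k$. With $\mathcal A=\{k:d_k=0\}$, claims (a) and (b) follow.

For $k\notin\mathcal A$, we have $A_k^{(t)}\succeq0$, and so
$$\operatorname{tr}(Wu_k^{(t)})\ge-\operatorname{tr}(WM^{(t)})/d_k^{(t)}\to0 .$$
Thus $\operatorname{tr}(Wu_k)\ge0$. If $k$ is also untouched, this trace equals $\operatorname{tr}(WA_k)/d_k$. Now (c) follows from $\sum_ku_k=0$.

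It remains to show that $\mathcal A\neq\emptyset$. Let $v\ne0$ be a null vector of $Z+\beta\operatorname{diag}(Z)$, and set $W=vv^\top+\beta\operatorname{diag}(vv^\top)$. Then $\operatorname{tr}(WA)=v^\top(A+\beta\operatorname{diag}A)v$ for every $A$. In particular $\operatorname{tr}(WZ)=0$, so $WZ=0$. If $\mathcal A$ were empty, (c) would give $\operatorname{tr}(WA_k)=0$ for all untouched blocks, contradicting (P). ∎

## B Proof of Theorem 3.1

By scaling, assume that $\operatorname{tr}\Sigma=1$. Then $\|\Sigma\|_{\rm op}\le\kappa/m$ and $1/m\le\|\Sigma\|^2\le\kappa/m$. In the three lemmas below, we assume (G) and $b=o(\nu)$, and we write
$$S=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad Y_i=\nu\,x_i^\top Sx_i,\qquad s=\sqrt{b/\nu}.$$
Note that $s\to0$ and $K\to\infty$. Since $s^2K=n/\nu\ge1$, we also have $sK\ge\sqrt K\to\infty$.

**Lemma B.1.** *We have $\operatorname{Var}|x_1|^2\le2\kappa/m$ and $\|S\|_{\rm op}=O_P(1/\nu)$. Each of $Y_1$, $\nu\|S\|^2$, $\nu\langle S,A_1\rangle$ and $b\|A_1\|^2$ converges to $1$ in $L^1$.*

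*Proof.* We have $\operatorname{Var}|x_1|^2=2\|\Sigma\|^2\le 2\kappa/m$, and hence $|x_1|^4\to1$ in $L^1$. An $n\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt m$ (Davidson and Szarek, 2001). This gives $\|S\|_{\rm op}=O_P(1/m+1/n)=O_P(1/\nu)$.

With a chi-squared variable independent of $x_1$,
$$Y_1=\frac\nu n\,|x_1|^4+\nu\|\Sigma\|^2\cdot\frac{x_1^\top\Sigma x_1}{\|\Sigma\|^2}\cdot\frac{\chi^2_{n-1}}{n}.$$
The weights $\nu/n$ and $\nu\|\Sigma\|^2$ sum to one. The ratio $x_1^\top\Sigma x_1/\|\Sigma\|^2$ has mean one and variance at most $2\kappa^2/m$. Thus $Y_1\to1$ in $L^1$. The same follows for $\nu\|S\|^2$ and $\nu\langle S,A_1\rangle$, which are averages of the $Y_i$.

Finally,
$$b\|A_1\|^2=\frac1b\sum_{i\le b}|x_i|^4+\frac1b\sum_{i\ne l\le b}(x_i^\top x_l)^2 ,$$
and the last term has mean $(b-1)\|\Sigma\|^2\le b/\nu\to0$. ∎

**Lemma B.2.** *Let $C$ be independent of the sample, and replace its rows by zero. Let $A_k'$ be the new block means, and let $F$ be the set of uncorrupted rows in touched blocks. Then*
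$$\Big\|\sum_ku(A_k')\Big\|\le sK\Big(1+o_P(1)+O_P\big(\sqrt{b\,\mathrm E\#F/n}\big)\Big).$$

*Proof.* Fix $\eta\in(0,1)$. By Chebyshev's inequality, $O_P(n/m)$ blocks contain an original row with $|x_i|^2<1-\eta$. Their contribution is $o_P(sK)$, because $sK=n/\sqrt{b\nu}$ and $\sqrt{b\nu}=o(m)$.

Consider the remaining blocks. An untouched one has rank at most $b$, so $\|A_k\|\ge\operatorname{tr}(A_k)/\sqrt b\ge(1-\eta)/\sqrt b$. A touched one has $A_k'=0$ or $\|bA_k'\|\ge1-\eta$. With $S_F=\sum_{i\in F}x_ix_i^\top$, the sum of $u(A_k')$ over these blocks is therefore bounded in the Loewner order by
$$(1-\eta)^{-1}\big(nS/\sqrt b+S_F\big).$$
The Frobenius norm is monotone on positive semidefinite matrices. By Lemma B.1, $n\|S\|/\sqrt b=(1+o_P(1))sK$. Moreover,
$$\|S_F\|^2\le\langle S_F,nS\rangle=\frac n\nu\sum_{i\in F}Y_i ,$$
whose mean is $(1+o(1))\,n\,\mathrm E\#F/\nu$. Apply Markov's inequality and let $\eta\to0$. ∎

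**Lemma B.3.** *Fix $\eta>0$. With high probability, the following holds for every $C$ that touches $N<K/2$ blocks and causes breakdown. The anchors contain at most $b$ uncorrupted rows in total, and*
$$\#\mathcal A\ge s\,(K-2N-\eta K).$$

*Proof.* By Lemma A.2(a), $Z$ has rank at most $b$, and every uncorrupted row of an anchor lies in the range of $Z$. Almost surely, any $b+1$ rows are linearly independent. This proves the first claim and shows that at most one anchor is untouched.

Let $P$ be the orthogonal projection onto $\ker Z$, and set $W=PSP$ and $U=u(Z)$. The symmetric matrix $S-W=(I-P)S+PS(I-P)$ has nuclear norm at most $2b\|S\|_{\rm op}$. Also, $U\succeq0$ and $\operatorname{tr}U\le\sqrt b$. Since the $A_k$ are positive semidefinite with average $S$,
$$\frac1K\sum_k|\langle S-W,A_k\rangle|\le2b\|S\|_{\rm op}^2=o_P(1/\nu),\qquad
\frac1K\sum_k\langle U,A_k\rangle\le\sqrt b\,\|S\|_{\rm op}=o_P(1/\sqrt b).$$
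These bounds do not depend on $Z$. Fix a small $\eta_0>0$. By Lemma B.1 and Markov's inequality, the following holds with high probability, simultaneously for all $Z\succeq0$ of rank at most $b$. We have $\|W\|\le\|S\|\le(1+\eta_0)/\sqrt\nu$, and all but $\eta_0K$ blocks satisfy
$$\|A_k\|+\langle U,A_k\rangle\le\frac{1+\eta_0}{\sqrt b},\qquad\langle W,A_k\rangle\ge\frac{1-\eta_0}{\nu}.\tag{6}$$

Let $\mathcal G$ consist of the untouched non-anchors that satisfy (6). Then $\#\mathcal G\ge K-N-1-\eta_0K$. For $k\in\mathcal G$, the inequality $\|Z\|\ge d_k-\|A_k\|$ gives
$$-\langle U,u_k\rangle=\frac{\|Z\|-\langle U,A_k\rangle}{d_k}\ge1-\frac{1+\eta_0}{\sqrt b\,d_k}.$$
For all other $k$, we have $-\langle U,u_k\rangle\ge-1$. Summing and using $\sum_ku_k=0$ yields
$$\sum_{k\in\mathcal G}\frac1{d_k}\ge\frac{\sqrt b}{1+\eta_0}\,(2\#\mathcal G-K).$$
On the other hand, Lemma A.2(c) and (6) give
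$$\frac{1+\eta_0}{\sqrt\nu}\,\#\mathcal A\ge\frac{1-\eta_0}{\nu}\sum_{k\in\mathcal G}\frac1{d_k}.$$
Since $(1-\eta_0)/(1+\eta_0)^2\ge1-3\eta_0$, we conclude that
$$\#\mathcal A\ge s(2\#\mathcal G-K-3\eta_0K)\ge s(K-2N-6\eta_0K)$$
for large $K$. Take $\eta_0\le\eta/6$. ∎

*Proof of Theorem 3.1.* Let $b=o(\nu)$ and $e=\min\{s,1/(2b)\}$. Fix $\eta>0$.

For the upper bound, replace the first $\lceil(1+\eta)sK\rceil$ blocks by zeros. Lemma B.2 with $F=\emptyset$ and Lemma A.1 give $\hat\Gamma_K=0$ with high probability. Together with (5), this shows that $\varepsilon^*\le(1+o_P(1))e$.

For the lower bound, let $C$ cause breakdown and touch $N$ blocks. If $N\ge K/2$, then $\#C/n\ge1/(2b)$. Otherwise, apply Lemma B.3. Put $\alpha=(\#\mathcal A-1)/K$, and let $\pi K$ be the number of touched non-anchors. The anchors contain at least $b(\#\mathcal A-1)$ rows of $C$, so
$$\#C/n\ge\alpha+\pi/b .$$
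We have $N/K\le\alpha+\pi+1/K$ and $1/K=o(s)$. For large $n$, the lemma therefore gives $\alpha/s+2\pi\ge1-2\alpha-2\eta$. Consequently,
$$\alpha+\pi/b\ge e\,(\alpha/s+2\pi)\ge e\,(1-2\alpha-2\eta),$$
and so $\#C/n\ge e(1-2\eta)/(1+2e)$. As $e\to0$ and $\eta$ is arbitrary, (2) follows.

Over real $b>0$, the minimum in (2) is largest at $b=(\nu/4)^{1/3}$, where it equals $(2\nu)^{-1/3}$. This proves the last claim for $b\le\sqrt\nu$. For larger $b$, use (5). ∎

## C Proof of Theorem 3.2

(i) Enlarging $C$ preserves breakdown, so we may take $\varepsilon=(1\pm\delta)\varepsilon^\dagger$. By passing to subsequences, we may assume that $b$ is constant or tends to infinity. In both cases $\varepsilon^\dagger\to0$.

The number $N$ of touched blocks is binomial with success probability $\tau=1-(1-\varepsilon)^b$. The number $N_f$ of blocks contained in $C$ is binomial with success probability $\varepsilon^b$. Also, $b=o(sK)$, because $sK\ge\sqrt{\nu/b}$.

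*Below the threshold.* Here $\varepsilon^b\le(1-\delta)^bs$ and $\limsup\tau\le1-2^{-(1-\delta)}<1/2$. On the event of Lemma B.3, breakdown with $N<K/2$ requires
$$N_f+b\ge\#\mathcal A\ge sK(1-2N/K-\eta).\tag{7}$$
If $b$ is constant, then $N/K\to0$ in probability, while the left side is at most $(1-\delta+o_P(1))sK$. If $b\to\infty$, the left side is $o_P(sK)$, while $1-2N/K$ stays bounded away from zero with high probability. In both cases, (7) fails with high probability for small $\eta$.

*Above the threshold.* Pass to a subsequence on which the same term attains the minimum in $\varepsilon^\dagger$. If it is $1-2^{-1/b}$, then $b\to\infty$ and $\tau\to1-2^{-(1+\delta)}>1/2$. A majority of blocks is touched with high probability, which permits explosion.

Otherwise, $N_f=(1+o_P(1))(1+\delta)^bsK$. Replace all rows in $C$ by zero. Since $\mathrm E\#F\le\tau n$, Lemma B.2 gives
$$\Big\|\sum_ku(A_k')\Big\|\le sK\big(1+o_P(1)+O_P(\sqrt{b\tau})\big).$$
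This is less than $N_f$ with high probability. Indeed, $\tau\to0$ if $b$ is constant, and $\sqrt b=o((1+\delta)^b)$ if $b\to\infty$. Lemma A.1 yields $\hat\Gamma_K=0$.

(ii) Put $L=\log\nu$. If $b\ge L/(2\log L)$, then $\varepsilon^\dagger\le(\log2)/b\le\bar\varepsilon$. For smaller $b$, we have $\varepsilon^\dagger\le b^{1/(2b)}e^{-L/(2b)}\le2/L$, which is eventually below $\bar\varepsilon$. Part (i) thus proves the first claim for $b\le\nu^{1/4}$. For larger $b$, we have $\tau\to1$, so a majority of blocks is touched with high probability.

If $b\sim cL/\log L$ with $c>1/2$, then $(b/\nu)^{1/(2b)}=L^{-1/(2c)+o(1)}$, which is of larger order than $\bar\varepsilon$. Hence $\varepsilon^\dagger\sim\bar\varepsilon/(2c)$, and the second claim follows from (i). ∎

## D Proof of Theorem 3.3

We write $\lesssim$ for inequalities up to constants depending only on $\kappa$. Identify $\Gamma(x)$ with the tensor $T(y)=y\otimes\tilde y\otimes\tilde y$. Set $\mu=\mathrm E y$, $\tilde\mu=(\mu,1)$, $\xi=y-\mu$, $V=\operatorname{Cov}(y)$ and $\Gamma_0=\mathrm E\,T(y)$. We append a zero to $\xi$ where necessary.

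*Moment bounds.* The density of $y$ is proportional to $\prod_jy_j\exp(-y^\top Qy+2\omega^\top y)$ on the positive orthant. Its negative logarithm has Hessian at least $2I/\kappa$. The inequality of Brascamp and Lieb (1976) therefore gives
$$\operatorname{Var}f(y)\le\tfrac\kappa2\,\mathrm E|\nabla f(y)|^2 ,\tag{8}$$
and the same bound holds for functions of several independent copies of $y$.

In particular, $V\preceq\kappa I/2$, and $\operatorname{Var}(\xi^\top B\xi)\le\kappa^2\|B\|^2$ for symmetric $B$. By Cauchy–Schwarz and duality, $\|\mathrm E\,\xi_j\xi\xi^\top\|\lesssim1$ for each $j$, so $\|\mathrm E\,\xi^{\otimes3}\|\lesssim\sqrt m$. Applying (8) to $|\xi|^2$ and then to $|\xi|^3$ shows that $\mathrm E|\xi|^6\lesssim m^3$. Hence $\mathrm E|\tilde y|^6\lesssim m^3$. Expanding around $\mu$ and using $|\tilde\mu|\,\|V\|\lesssim m$, we obtain
$$\|\Gamma_0-T(\mu)\|\lesssim m,\qquad\|\mathrm E\,y\otimes\xi\otimes\xi\|\lesssim m .\tag{9}$$

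*Upper bound.* Let $P_\perp$ be the projection onto $\mu^\perp$ in $\mathbb R^m$. Restrict $T$ to its part $y^{\otimes3}$ and apply $P_\perp$ to each factor. This gives
$$\mathrm E\|T(y)-T(\mu)\|^2\ge\mathrm E|P_\perp y|^6\ge(\operatorname{tr}V-\|V\|_{\rm op})^3\gtrsim m^3 .$$
Thus $\Delta=A_1-T(\mu)$ satisfies $a^2:=\mathrm E\|\Delta\|^2\gtrsim m^3/b$. The derivative of $T$ at $y$ has operator norm at most $3|\tilde y|^2$, so (8) gives $\operatorname{Var}\|\Delta\|\lesssim m^2$. Now
$$u(\Delta)=\Delta/a+u(\Delta)(1-\|\Delta\|/a),\qquad \mathrm E(a-\|\Delta\|)^2=2a(a-\mathrm E\|\Delta\|)\le2\operatorname{Var}\|\Delta\| .$$
With (9), it follows that $\|\mathrm E\,u(\Delta)\|\lesssim m/a\lesssim\sqrt{b/m}$.

By independence, the sum of $u(A_k-T(\mu))$ over a fixed set of blocks has norm at most $K\|\mathrm E\,u(\Delta)\|+O_P(\sqrt K)$. Since $n/m\to\infty$, we have $\sqrt K=o(K\sqrt{b/m})$. Lemma A.1 proves the claim about $z$, because $\Gamma(z)=T(\mu)$. This matrix is singular, and together with (5) we obtain the upper bound.

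*Lower bound.* We have $\mathrm E\|A_k-\Gamma_0\|^2\lesssim m^3/b$ and $K\to\infty$. Hence, for some $\rho\lesssim m^{3/2}/\sqrt b$, at least $0.9K$ clean block means lie within $\rho$ of $\Gamma_0$ with high probability.

Let $C$ cause breakdown. We may assume that $\#C<K/10$, since otherwise $\#C/n\ge1/(10b)$. At least $0.8K$ of these blocks are then untouched. By Lemma A.1, the matrix $Z$ of Lemma A.2 satisfies $\|Z-\Gamma_0\|\le3\rho$.

By Lemma A.2(a), $Z=\bigoplus_jZ_j$ with $\operatorname{rank}Z_j\le b$, and $\tilde y_i$ lies in the range of $Z_1$ for every uncorrupted row of an anchor. Almost surely, there are at most $b$ such rows. Consequently, $\#C\ge b(\#\mathcal A-1)$. Moreover, there is a set $\mathcal G$ of at least $3K/4$ untouched non-anchors with $d_k\le4\rho$.

Let $P_j$ project onto $\ker Z_j$, and let $\Pi_j$ project onto the span of $\tilde\mu$ and the range of $Z_j$. Then $|P_j\tilde y_i|^2\ge|\xi_i|^2-|\Pi_j\xi_i|^2$. For $W=\bigoplus_jP_j$, this gives
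$$b\sum_{k\in\mathcal G}\langle W,A_k\rangle\ \ge\sum_{i\text{ in a block of }\mathcal G}|\xi_i|^2\sum_{j}y_{ij}\ -\ \Big\langle\bigoplus_j\Pi_j,\ \sum_{i=1}^ny_i\otimes\xi_i\otimes\xi_i\Big\rangle .$$
Both $|\xi|^2$ and $\sum_jy_j$ have mean at least $m/\kappa$ and variance $\lesssim m$. So, with high probability, the first term is $\gtrsim nm^2$ for all choices of $\mathcal G$. By (9) and Cauchy–Schwarz, the second term is at most
$$\sqrt{m(b+1)}\cdot O_P\big(nm+\sqrt{nm^3}\big)=o_P(nm^2),$$
uniformly in $Z$. Since $\|W\|\le m+1$, Lemma A.2(c) yields $\#\mathcal A\gtrsim Km/\rho\gtrsim K\sqrt{b/m}$. This quantity tends to infinity, so $\#C/n\gtrsim\sqrt{b/m}$. ∎

## E Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* (i) If $K\le n/2$, then (5) gives $n\varepsilon^*\le\lfloor n/4\rfloor+1\le\lceil(\sqrt2-1)n\rceil$. So let $K=n$. Put $\ell=\lceil(\sqrt2-1)n\rceil$, and keep any set $I$ of $N=n-\ell$ rows. Then $N/\sqrt2\le\ell$. The case $N=0$ is trivial.

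For $i,j\in I$, let $u_{ij}=u(A_j-A_i)=-u_{ji}$ and $R_i=\sum_{j\in I}u_{ij}$. For any three indices, expanding $\|u_{ij}+u_{jl}+u_{li}\|^2\ge0$ gives
$$2\big(\langle u_{ij},u_{il}\rangle+\langle u_{ji},u_{jl}\rangle+\langle u_{li},u_{lj}\rangle\big)\le3 .$$
Therefore
$$\sum_{i\in I}\|R_i\|^2\le N(N-1)+3\binom N3=\frac{N^2(N-1)}2 ,$$
and some $i\in I$ has $\|R_i\|\le N/\sqrt2\le\ell$. Replace the $\ell$ rows outside $I$ by $x_i$. By Lemma A.1, the median is the singular matrix $\Gamma(x_i)$.

(ii) Let $\ell_0$ be the smallest $\ell$ that satisfies (3). If (3) holds, replacing the rows outside $I$ by $z$ makes the singular matrix $\Gamma(z)$ a median. Hence $n\varepsilon^*\le\ell_0$. The proof of (i) also shows that $\ell_0\le\lceil n/2\rceil$.

Conversely, let $C$ cause breakdown. If $\#C\ge n/2$, then $\#C\ge\ell_0$. Otherwise, Lemma A.2 applies. Since an anchor exists and $\Gamma(\mathcal X)$ is closed, $Z=\Gamma(z)$ for some $z$. Let $I$ be the complement of $C$. For $i\in I$ with $\Gamma(x_i)\ne Z$, we have $u_i=u(\Gamma(x_i)-Z)$. The remaining $u_i$ have norm at most one, so $\sum_iu_i=0$ implies (3) with $\ell=\#C$. ∎

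*Proof of Theorem 4.2.* Assume that $\operatorname{tr}\Sigma=1$. Embed the symmetric matrices isometrically in a Euclidean space by $A\mapsto(A,\sqrt\gamma\operatorname{tr}A)$. Write $zz^\top=tvv^\top$ with $t\ge0$ and $|v|=1$. The image of $x_ix_i^\top-zz^\top$ is $\chi+\zeta_i$, where
$$\chi=\big(-tvv^\top,\sqrt\gamma(1-t)\big),\qquad\zeta_i=\big(x_ix_i^\top,\sqrt\gamma(|x_i|^2-1)\big).$$
Put $q=\|\chi\|^2=t^2+\gamma(1-t)^2$. Its minimum over $t\ge0$ is $\gamma/(1+\gamma)$.

Fix a small $\eta>0$, and call a row typical if $||x_i|^2-1|\le\eta$ and $(v^\top x_i)^2\le\eta$. By Lemma B.1, all but $o_P(n)$ rows are typical, uniformly in $v$. For a typical row,
$$\|\zeta_i\|^2=1+O(\eta),\qquad|\langle\chi,\zeta_i\rangle|\le\eta\sqrt{(1+\gamma)q},$$
where implied constants depend only on $\gamma$. Hence $u(\chi+\zeta_i)$ lies within $O(\eta)$ of $(\chi+\zeta_i)/\sqrt{1+q}$. The sum of $\zeta_i$ over any set of typical rows has norm at most $n\|S\|+\sqrt\gamma\,\eta n$, and $\|S\|\to0$ in probability. Since $\eta$ is arbitrary,
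$$\Big\|\sum_{i\in I}u(\chi+\zeta_i)\Big\|=\#I\sqrt{\frac q{1+q}}+o_P(n),$$
uniformly in $I$, $t$ and $v$.

The minimum of the square root is $c_\gamma=\sqrt{\gamma/(1+2\gamma)}$. Almost surely, the last term in (3) is at most one. Theorem 4.1(ii) thus gives $\varepsilon^*\to c_\gamma/(1+c_\gamma)$ in probability, as claimed. ∎

## F Proof of Theorem 4.3

(i) The ball of radius $2\rho$ around any block mean in $\mathcal G$ contains all block means in $\mathcal G$. Hence $\sigma\le2\rho$. The function $\phi(t)=\sqrt{\sigma^2+t^2}$ is 1-Lipschitz and satisfies $t\le\phi(t)\le t+\sigma$.

Let $M=\tilde\Gamma_K$ and $d=\|M-Z\|$. The difference $\phi(\|A_k-M\|)-\phi(\|A_k-Z\|)$ is at least $d-4\rho$ for $k\in\mathcal G$, and at least $-d$ otherwise. The sum of these differences is nonpositive. Thus $(1-\tau)(d-4\rho)\le\tau d$, and $d\le D$.

The second claim is trivial if $\sigma=0$. Otherwise, the first-order condition gives
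$$M=\frac{\sum_kw_kA_k}{\sum_kw_k},\qquad w_k=\frac1{\phi(\|A_k-M\|)} .$$
All weights are at most $1/\sigma$, and those in $\mathcal G$ are at least $1/(\sigma+\rho+D)$. The claim follows because every $A_k$ is positive semidefinite.

(ii) Suppose that fewer than $\lfloor K/2\rfloor$ blocks are touched. Every set of more than $K/2$ blocks then contains two untouched ones. So $\sigma$ is at least half the smallest distance between two clean block means. Apply (i) to the untouched blocks, with $Z=0$ and $\rho=\max_k\|A_k\|$. The matrix $\tilde\Gamma_K$ is bounded, and it dominates a fixed positive multiple of the sum of the untouched $A_k$. Condition (P) excludes breakdown.

(iii) Assume that $\operatorname{tr}\Sigma=1$, and let $\mathcal G$ be the set of uncorrupted rows with $0.9\le|x_i|^2\le1.1$. By Lemma B.1, with high probability, part (i) applies for every contamination, with $Z=0$, $\rho=1.1$ and $1-2\tau\ge(1-2\varepsilon)/2$.

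Every set of more than $n/2$ rows contains at least $(1-2\varepsilon)n/4$ rows of $\mathcal G$. Since $\sum_{i,l}(x_i^\top x_l)^2=n^2\|S\|^2=o_P(n^2)$, two of these rows satisfy $(x_i^\top x_l)^2\le0.3$. For this pair, $\|x_ix_i^\top-x_lx_l^\top\|\ge1$. Hence $\sigma\ge1/2$, and $\sigma/(\sigma+\rho+D)\ge(1-2\varepsilon)/21$.

For $v\neq0$, the slab $\{x:(v^\top x)^2\le v^\top\Sigma v/100\}$ has probability less than $0.1$. These slabs form a class of VC dimension $O(m)$. By the uniform law of large numbers for VC classes, if $c_0$ is large enough, then with high probability no slab contains more than $n/4$ of the original rows. As $\#\mathcal G>n/2$, it follows that
$$\frac1n\sum_{i\in\mathcal G}x_ix_i^\top\succeq\frac{\Sigma}{400}.$$
Part (i) now proves the claim with $c=1/8400$. ∎
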